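\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}{Lemma}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\pdiff}{\Phi_{\mathrm{diff}}(P_S)}
\newcommand{\dstar}{d^*_{\Phi,S}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{A Level-Set Proof of the Generalization Bound for Shapelet-based Multiple-Instance Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
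\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Suehiro et al.\ (2020) for Multiple-Instance Learning (MIL) with shapelets. A shapelet scores a bag by its largest inner product with an instance of the bag, and the bound concerns convex combinations of such scores. The original proof records which instance attains the maximum in each bag, and then estimates a supremum of Gaussian quadratic forms. We record only which instances reach a threshold. Averaging over the threshold recovers the score, so the bound follows from the lemmas of Sauer and Massart, with no probabilistic estimate in the Hilbert space. The margin estimate that accompanies the bound comes down to adding the lengths of disjoint intervals. The proof covers every set of shapelets in the unit ball and gives explicit constants.
\end{abstract}

\section{Introduction}
In Multiple-Instance Learning (MIL), introduced by \citet{dietterich}, a label is attached to a finite set of instances, called a bag, and the task is to predict the labels of new bags. A usual way of scoring a bag $B$ \citep[e.g.,][]{andrews} is
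\begin{align}
\label{eq:single}
h_\bu(B)=\max_{x\in B}\ip{\bu}{\Phi(x)},
\end{align}
where $\Phi$ maps instances into a Hilbert space. The vector $\bu$ is called a \emph{shapelet}. Combining several shapelets \citep{chen} leads to hypotheses
\begin{align}
\label{eq:multi}
g(B)=\sum_{\bu}w_\bu h_\bu(B).
\end{align}

\citet{suehiro20} studied convex combinations (\ref{eq:multi}) in which the shapelets come from a possibly infinite subset of the unit ball. Their main theorem (Theorem~2 of that paper) says that, with high probability, the generalization error exceeds the empirical loss at margin $\rho$ by at most
\begin{align}
\label{eq:original}
O\left(\frac{R\sqrt{\dstar\log|P_S|}}{\rho\sqrt m}\right).
\end{align}
Here $m$ is the number of training bags, $P_S$ is the set of their instances, $R$ bounds the norms of the features, and $\dstar$ is the VC dimension of the shapelets acting on differences of training features. The theorem also bounds $\dstar$ by $O((R/\mu^*)^2)$ for a margin parameter $\mu^*$, and by $O(\ell)$ for two kinds of kernels on $\mathbb{R}^\ell$.

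\subsection{Our Contributions}
We prove all parts of this theorem from three observations.

First, a score in $[-R,R]$ is an integral of signs:
\[
h_\bu(B)=\frac12\int_{-R}^{R}\sign(h_\bu(B)-t)\,dt.
\]
The integrand says only whether $B$ meets the level set $\{x\mid\ip{\bu}{\Phi(x)}\ge t\}$. On the sample, therefore, every $g/R$ is a weighted vote over one finite family of binary classifiers, indexed by the level sets in $P_S$.

Second, a nonempty level set is described by comparing each instance with its lowest-scoring member. These comparisons have VC dimension at most $\dstar$ by definition, so there are at most $(|P_S|+1)^{\dstar+1}$ level sets. This already gives (\ref{eq:original}).

Third, the margins that enter the definition of $\mu^*$ are lengths of disjoint subintervals of $[-R,R]$, and there are at least $\dstar$ of them. Hence $\dstar\le 2R/\mu^*$, which implies the quadratic estimate.

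\subsection{Comparison to Related Work}
The proof of \citet{suehiro20}, which goes back to \citet{suehiro17}, groups shapelets by the maximizer they select in every bag. It passes to the Gaussian complexity, diagonalizes a Gram matrix for each selection, and bounds the moment generating function of the resulting quadratic form. The selections are counted by overlaying Voronoi diagrams, and the estimate involving $\mu^*$ appeals to the VC bound for large-margin hyperplanes. One can shorten the analytic part by regarding each selection as a kernel and quoting the bound of \citet{cortes} for learning kernels. That route still rests on a maximal inequality for random sums in a Hilbert space. Our proof needs no such inequality, no selections, and no large-margin VC bound. Its only maximal inequality is the one for a finite set of sign vectors.

\citet{sabato} bounded the Rademacher complexity of MIL through covering numbers, and \citet{suehiro22} applied that bound to other learning problems. It does not involve $\dstar$ but has additional logarithmic factors, so it does not imply (\ref{eq:original}). Closer to our argument is another part of the work of Sabato and Tishby. They use the fact that a thresholded maximum is a Boolean OR, and they bound the VC dimension of bag classifiers by counting labelings of instances. We borrow both ideas.

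Writing a function as an integral over its level sets is a classical device in the theory of VC-major classes \citep{dudley87}. In particular, \citet{baraud} combines it with the lemmas of Sauer and Massart, as we do. Our contribution is to see that $\dstar$ controls the level sets, so that this device replaces the Gaussian analysis, and to give the interval argument for $\mu^*$. A bound on $\dstar$ that is linear in $R/\mu^*$ was already stated in the preprint of \citet{suehiro17}, whereas the 2020 paper states the quadratic one. We use neither statement.

\section{Preliminaries}
Let $\Phi$ map an instance space $\mathcal X$ into a real Hilbert space $\mathbb H$, and write $K(z,x)=\ip{\Phi(z)}{\Phi(x)}$. Bags are nonempty finite subsets of $\mathcal X$. The sample $S=((B_1,y_1),\dots,(B_m,y_m))$ consists of independent draws from a distribution $D$ on bags with labels in $\{-1,1\}$, and $P_S=\bigcup_{i=1}^mB_i$.

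For a fixed nonempty set $U\subseteq\mathbb H$, let $H_U=\{h_\bu\mid\bu\in U\}$ with $h_\bu$ as in (\ref{eq:single}), and let $\conv(H_U)$ be its convex hull. The generalization error and the empirical margin loss of $g$ are
\[
\Err_D(g)=\Pr_{(B,y)\sim D}[\sign(g(B))\ne y],
\qquad
\Err_\rho(g)=\frac1m\bigl|\{i\mid y_ig(B_i)<\rho\}\bigr|.
\]
We set $\sign(0)=1$ and make the customary measurability assumptions.

\section{Generalization Bound for Shapelet-based Classifiers}
We begin with the two parameters introduced by Suehiro et al. Let
\[
\pdiff=\{\Phi(z)-\Phi(z')\mid z,z'\in P_S\}\setminus\{\mathbf 0\}.
\]
The number $\dstar$ is the VC dimension of the class $\{\bv\mapsto\sign(\ip{\bu}{\bv})\mid\bu\in U\}$ on $\pdiff$. Omitting $\mathbf 0$ does not change this number. Neither does the choice between $\sign(0)=1$ and $\sign(0)=-1$, because $\pdiff$ is symmetric.

Removing the hyperplanes $\bv^\perp$, $\bv\in\pdiff$, cuts $\mathbb H$ into a family $\mathcal I$ of open cells. All vectors in one cell rank the points of $\Phi(P_S)$ in the same strict order. For $I\in\mathcal I$, let $V_I$ be any minimal subset of $\pdiff$ such that $I=\{\bw\mid\ip{\bw}{\bv}>0\text{ for all }\bv\in V_I\}$. Put
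\[
\mu^*=\min_{I\in\mathcal I}\ \sup_{\bu\in I\cap U}\ \min_{\bv\in V_I}\ip{\bu}{\bv}.
\]
A cell that misses $U$ contributes $0$, and we read $2R/0$ as $\infty$. (Our proof uses just one cell that meets $U$, so it also applies if the cells that miss $U$ are left out of the minimum.) If $\pdiff$ is empty, then $\dstar=0$ and $\mu^*$ is not needed.

\begin{theo}
\label{theo:main}
Assume that $\|\Phi(z)\|_{\mathbb H}\le R$ for all $z\in\mathcal X$ and that $U$ is contained in the unit ball of $\mathbb H$. Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\conv(H_U)$ satisfies
\begin{align}
\label{eq:main}
\Err_D(g)\le\Err_\rho(g)
+\frac{2R}{\rho}\sqrt{\frac{2(\dstar+1)\ln(|P_S|+1)}{m}}
+3\sqrt{\frac{\ln(2/\delta)}{2m}}.
\end{align}
Moreover, the following hold for every sample.
\begin{enumerate}
\item[(i)] For every $\Phi$, we have $\dstar\le 2R/\mu^*\le4(R/\mu^*)^2$.
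\item[(ii)] If $\mathcal X\subseteq\mathbb R^\ell$ and $\Phi$ is the identity, then $\dstar\le\min(2R/\mu^*,\ell)$.
\item[(iii)] If $\mathcal X\subseteq\mathbb R^\ell$, the map $\Phi$ is defined on $\mathbb R^\ell$, $K(z,x)$ is a strictly decreasing function of $\|z-x\|_2$, and $U\subseteq\Phi(\mathbb R^\ell)$, then $\dstar\le\min(2R/\mu^*,\ell+1)$.
\end{enumerate}
\end{theo}
Appendix~\ref{app:main} contains the complete proof.

\paragraph{Comparison with the original statement}
If $\dstar\ge1$, then $|P_S|\ge2$ and
\[
(\dstar+1)\ln(|P_S|+1)\le4\dstar\ln|P_S|.
\]
We may assume $\rho\le R$, since otherwise $\Err_\rho(g)=1$. For fixed $\delta$, the last term of (\ref{eq:main}) is then absorbed by the preceding one, and we obtain (\ref{eq:original}). If $\dstar=0$, the product $\dstar\log|P_S|$ in (\ref{eq:original}) cannot be read literally as zero, because even a single hypothesis has sampling error. The form (\ref{eq:main}) covers this case too.

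In (iii) we read ``monotone decreasing'' strictly, as for the Gaussian kernel. Appendix~\ref{app:plateau} shows that nothing is lost by this. For a merely nonincreasing kernel, (\ref{eq:main}) still holds with $\min(\dstar,\ell+1)$ in place of $\dstar$, while the assertion $\dstar=O(\ell)$ can be false.

\section{Application to Shapelet Learning}
In Shapelet Learning, a time series of length $L$ is represented by the bag of its windows of length $\ell$. Each bag has at most $L-\ell+1$ instances, whereas $|P_S|$ grows with $m$. At the price of one more standard tool, the level-set argument replaces $|P_S|$ by the bag size.

\begin{coro}
\label{coro:bag}
In the setting of Theorem~\ref{theo:main}, let $k=\max_i|B_i|$. With probability at least $1-\delta$, every $g\in\conv(H_U)$ satisfies
\[
\Err_D(g)\le\Err_\rho(g)
+O\left(\frac{R\sqrt{(\dstar+1)\ln(2k)}}{\rho\sqrt m}\right)
+3\sqrt{\frac{\ln(2/\delta)}{2m}}.
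\]
\end{coro}
The proof is in Appendix~\ref{app:bag}. For time series in cases (ii) and (iii), the middle term is $O\bigl(R\sqrt{\ell\ln(2(L-\ell+1))}/(\rho\sqrt m)\bigr)$, with no logarithm of $m$.

\section{Conclusion and Future Work}
On a sample, a shapelet-based classifier is a vote over level sets, and counting these sets proves the generalization bound of Suehiro et al. For (\ref{eq:main}), the norm constraints serve only to keep the scores in $[-R,R]$. It would be interesting to know whether fuller use of them gives a complexity term $O(R\sqrt{\ln(2k)}/(\rho\sqrt m))$, free of $\dstar$. Our argument does not decide this.

\appendix

\section{Proof of Theorem~\ref{theo:main}}
\label{app:main}

\begin{defi}
{\rm [Level sets]}
For $\bu\in U$ and $t\in\mathbb R$, let
\[
C(\bu,t)=\{x\in P_S\mid\ip{\bu}{\Phi(x)}\ge t\},
\]
and let $\mathcal C$ be the family of all these subsets of $P_S$.
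\end{defi}

\begin{defi}
{\rm [Empirical Rademacher complexity]}
For a class $H$ of real functions of bags,
$\Rad_S(H)=\frac1m\mathrm E_{\bsigma}\bigl[\sup_{h\in H}\sum_{i=1}^m\sigma_ih(B_i)\bigr]$,
where $\bsigma$ is uniform on $\{-1,1\}^m$.
\end{defi}

We quote three textbook facts.

\begin{lemm}
\label{lemm:known}
\leavevmode
\begin{enumerate}
\item[(a)] {\rm [\citealp{koltchinskii}; Corollary 6.1 of \citealp{mohri}]}
For fixed $H$, $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $g\in\conv(H)$ satisfy
\[
\Err_D(g)\le\Err_\rho(g)+\frac2\rho\Rad_S(H)+3\sqrt{\frac{\ln(2/\delta)}{2m}}.
\]
\item[(b)] {\rm [\citealp{massart}]}
For nonempty $A\subseteq\{-1,1\}^m$, we have
$\mathrm E_{\bsigma}[\max_{\ba\in A}\ip{\bsigma}{\ba}]\le\sqrt{2m\ln|A|}$.
\item[(c)] {\rm [\citealp{sauer}]}
A binary class of VC dimension at most $d$ labels $s$ points in at most $\sum_{j=0}^d\binom sj\le(s+1)^d$ ways.
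\end{enumerate}
\end{lemm}

The next two lemmas give (\ref{eq:main}).

\begin{lemm}
\label{lemm:average}
$\Rad_S(H_U)\le R\sqrt{2\ln|\mathcal C|/m}$.
\end{lemm}
\begin{proof}
For $C\in\mathcal C$, let $\ba_C\in\{-1,1\}^m$ have $i$th coordinate $1$ exactly when $B_i$ meets $C$. The $i$th coordinate of $\ba_{C(\bu,t)}$ is then $\sign(h_\bu(B_i)-t)$. Every $b\in[-R,R]$ equals $\frac12\int_{-R}^R\sign(b-t)\,dt$, and $|h_\bu(B_i)|\le R$. Hence, for all $\bu\in U$ and all $\bsigma$,
\begin{align}
\label{eq:average}
\sum_{i=1}^m\sigma_ih_\bu(B_i)
=\frac12\int_{-R}^R\ip{\bsigma}{\ba_{C(\bu,t)}}\,dt
\le R\max_{C\in\mathcal C}\ip{\bsigma}{\ba_C}.
\end{align}
Take the supremum over $\bu$ and apply Lemma~\ref{lemm:known}(b).
\end{proof}

\begin{lemm}
\label{lemm:count}
$|\mathcal C|\le(|P_S|+1)^{\dstar+1}$.
\end{lemm}
\begin{proof}
Write $n=|P_S|$ and $d=\dstar$. If $C(\bu,t)$ is nonempty and $z$ is a member minimizing $\ip{\bu}{\Phi(z)}$, then
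\[
C(\bu,t)=\{x\in P_S\mid\ip{\bu}{\Phi(x)-\Phi(z)}\ge0\}.
\]
For fixed $z$, the right side is determined by the labels that $\bu$ gives to at most $n-1$ fixed vectors of $\pdiff$. By Lemma~\ref{lemm:known}(c), it takes at most $n^d$ values. There are $n$ choices of $z$, so, counting the empty set, $|\mathcal C|\le n^{d+1}+1\le(n+1)^{d+1}$.
\end{proof}

To estimate $\dstar$, recall that \emph{vectors shattered by the maps $\bv\mapsto\sign(\ip{\bw}{\bv})$ are linearly independent}. Indeed, a dependence can be written as $\sum_jc_j\bv_j=\mathbf 0$ with some $c_j<0$, and a vector $\bw$ realizing the labels $\sign(c_j)$ would give $\sum_jc_j\ip{\bw}{\bv_j}>0$.

\begin{lemm}
\label{lemm:interval}
If $I\in\mathcal I$ and $\bu\in I\cap U$, then $\dstar\le|V_I|$ and $\sum_{\bv\in V_I}\ip{\bu}{\bv}\le2R$.
\end{lemm}
\begin{proof}
If $\bw$ is orthogonal to $V_I$, the whole line $\bu+\mathbb R\bw$ lies in $I$. It thus meets none of the removed hyperplanes, so $\bw$ is orthogonal to $\pdiff$. Therefore $\pdiff$ lies in the span of $V_I$, and $\dstar\le|V_I|$.

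Write each $\bv\in V_I$ as $\bp-\bq$ with $\bp,\bq\in\Phi(P_S)$, and assign to it the open interval $(\ip{\bu}{\bq},\ip{\bu}{\bp})\subseteq[-R,R]$, whose length is $\ip{\bu}{\bv}$. It suffices to show that these intervals are disjoint.

Suppose that the intervals of $\bv\ne\bv'$ overlap. The endpoints of their intersection are the scores of two points of $\Phi(P_S)$. Let $\be$ be the upper point minus the lower one. Since every $\bw\in I$ ranks the points as $\bu$ does,
\begin{align}
\label{eq:squeeze}
0<\ip{\bw}{\be}\le\ip{\bw}{\bv}\qquad(\bw\in I).
\end{align}
Consider the facet
$F=\{\bw\in\bv^\perp\mid\ip{\bw}{\bv''}>0\text{ for all }\bv''\in V_I\setminus\{\bv\}\}$.
By minimality of $V_I$, some vector violates only the constraint of $\bv$, and the segment joining it to $\bu$ meets $F$. So $F$ is a nonempty open subset of $\bv^\perp$. It lies in the closure of $I$, because $F+\varepsilon\bu\subseteq I$ for $\varepsilon>0$. By (\ref{eq:squeeze}), $\be$ is orthogonal to $F$, hence to $\bv^\perp$, and so it is a positive multiple of $\bv$. In the same way it is a positive multiple of $\bv'$. Then $\bv$ and $\bv'$ impose the same constraint, contradicting minimality.
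\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Substituting Lemmas~\ref{lemm:average} and~\ref{lemm:count} into Lemma~\ref{lemm:known}(a) gives (\ref{eq:main}).

(i) Lemma~\ref{lemm:interval} gives $\dstar\min_{\bv\in V_I}\ip{\bu}{\bv}\le2R$ whenever $\bu\in I\cap U$. Hence $\dstar\mu^*\le2R$. The second inequality holds because $\mu^*\le2R$.

(ii) Shattered vectors in $\mathbb R^\ell$ are linearly independent, so $\dstar\le\ell$. Combine this with (i).

(iii) For $\bu=\Phi(z)$, strict monotonicity shows that $\ip{\bu}{\Phi(x)-\Phi(x')}$ has the same sign as
\begin{align}
\label{eq:lift}
\|z-x'\|_2^2-\|z-x\|_2^2
=\bigl\langle(z,1),\ \bigl(2(x-x'),\ \|x'\|_2^2-\|x\|_2^2\bigr)\bigr\rangle.
\end{align}
Choosing one pair $(x,x')$ for each vector of a shattered subset of $\pdiff$, we obtain equally many shattered vectors in $\mathbb R^{\ell+1}$. Thus $\dstar\le\ell+1$, and we combine this with (i).
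\end{proof}

\section{Proof of Corollary~\ref{coro:bag}}
\label{app:bag}
In place of Lemma~\ref{lemm:known}(b) we use the chaining bound (\citealp{dudley78}; see Section~3 of \citealp{boucheron}): if a nonempty set $A\subseteq\{-1,1\}^m$ has VC dimension $s$, then $\mathrm E_{\bsigma}[\max_{\ba\in A}\ip{\bsigma}{\ba}]=O(\sqrt{sm})$.

\begin{proof}
Let $s$ be the VC dimension of $A=\{\ba_C\mid C\in\mathcal C\}$, and let $r=\dstar+1$. By (\ref{eq:average}) and Lemma~\ref{lemm:known}(a), it is enough to show that $s=O(r\ln(2k))$. We may assume $s\ge r$.

Following \citet{sabato}, take $s$ shattered bags. Their union has $n\le sk$ instances, and it must have at least $2^s$ level sets. Count these as in Lemma~\ref{lemm:count}, keeping the binomial sum in Sauer's lemma:
\[
2^s\le1+n\sum_{j=0}^{r-1}\binom{n-1}{j}
=1+\sum_{j=1}^rj\binom nj
\le r\sum_{j=0}^r\binom{sk}{j}
\le\left(\frac{2esk}{r}\right)^r.
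\]
Thus $2^{s/r}\le2ek\,(s/r)$, which gives $s/r=O(\ln(2k))$.
\end{proof}

\section{Nonincreasing Kernels in Case (iii)}
\label{app:plateau}
Suppose that $K(z,x)$ in (iii) is only a nonincreasing function of $\|z-x\|_2$.

\paragraph{The generalization bound still holds}
A nonempty level set $C(\Phi(z),t)$ equals $\{x\in P_S\mid\|z-x\|_2\le\|z-x'\|_2\}$, where $x'$ is a member farthest from $z$. For fixed $x'$, (\ref{eq:lift}) and Sauer's lemma leave at most $|P_S|^{\ell+1}$ such sets. Hence $|\mathcal C|\le(|P_S|+1)^{\ell+2}$, and Lemma~\ref{lemm:average} gives (\ref{eq:main}) with $\min(\dstar,\ell+1)$ in place of $\dstar$.

\paragraph{The dimension $\dstar$ need not be $O(\ell)$}
Let $\ell=1$, fix $s$, and take a binary word $b_1\cdots b_N$ containing every word of length $s$ as a block. Choose a smooth nonincreasing function $\chi$ on $\mathbb R$ such that $\eta(t)=\chi(t)-e^{-t}$ has compact support and, for $1\le j\le N$, $\chi(j+1)=\chi(j)$ exactly when $b_j=1$. For large $T$,
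\[
\varphi(t):=e^{-T}\chi(|t|-T)=e^{-|t|}+e^{-T}\bigl(\eta(t-T)+\eta(-t-T)\bigr).
\]
Its Fourier transform is at least $2/(1+\omega^2)-2e^{-T}|\hat\eta(\omega)|$. This is positive everywhere for large $T$, since $\hat\eta$ decays rapidly. Thus $K(z,x)=\varphi(z-x)$ is a kernel, nonincreasing in $|z-x|$, with $K(z,z)=1$.

Let $U=\Phi(\mathbb R)$ and $P_S=\{1,\dots,s+1\}$. For integers $0\le a\le N-s$ and $1\le j\le s$, the shapelet $\Phi(-T-a)$ gives $\Phi(j+1)-\Phi(j)$ the label $1$ exactly when $b_{a+j}=1$. These $s$ differences are therefore shattered, and $\dstar\ge s$.

\end{document}
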